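\documentclass[11pt,letterpaper,reqno]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=false]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\defeq}{\mathrel{\mathop:}=}

\title[Elementary Control of Spherical Rolling Robot]{Elementary Kinematic Control of a Spherical Rolling Robot}
\author{Claude}
\date{Autonomous unpublished manuscript}

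\begin{document}

\begin{abstract}
We give a short proof of Ohsawa's theorem that his kinematic model of a spherical robot with two internal wheels is fiber controllable.
The proof uses the exact effect of one rectangular loop of the wheel angles, together with Euler angles; it needs no connection, curvature, or Lie bracket.
It constructs a piecewise constant control, and it allows the final wheel angles to be prescribed along with the position and orientation of the sphere.
We also shorten the integration of Ohsawa's minimum-energy problem, in which the final orientation is free.
Along each normal extremal, the sum and the difference of two angles satisfy the pendulum equation, and this removes the inequality assumed in his solution by quadrature.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{Spherical Rolling Robot}
The \textit{Sphericle} of Bicchi et al.~\cite{BiBaPrGo1997} and the toy \textit{Sphero} are hollow balls driven from within by a two-wheeled unit.
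Ohsawa~\cite{Oh} studied a kinematic model of such a robot in which the shell counter-rotates about the vertical axis whenever the unit turns.
He showed that the model is \textit{fiber controllable}: the wheels can bring the sphere to any position with any orientation~\cite[Theorem~4.1]{Oh}.
His argument, the only one we know for this model, expresses the constraints as a principal connection and computes its curvature.
It then applies a criterion of Kelly and Murray~\cite{KeMu1995}, which rests on the Ambrose--Singer Theorem~\cite{AmSi1953}, and passes from a local to a global statement by compactness.

For the classical plate-ball system, in which a ball rolls without spinning and has no wheels, elementary arguments are well known.
Hammersley~\cite{Ha1983} showed that three straight rolls connect any two states; see also Biscolla et al.~\cite{BiLlOl2013}, and Johnson~\cite{Jo2007} for closed paths.
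The closest precedent for our proof is a simpler recipe for that system~\cite{Be2012,WD}: first set the orientation by straight rolls, and then set the position by two rolls through whole revolutions.
We take this order of steps and the use of whole revolutions from there.
The recipe does not apply to the robot as it stands, since the robot spins its shell at every change of direction and since its wheel angles are part of the state.

\subsection{Main Results and Outline}
We recall the model in Section~\ref{sec:kinematics}.
In Section~\ref{sec:controllability} we observe that, around a rectangular loop of the wheel angles, the spins of the shell do nothing except turn the horizontal axes of the two rolls.
One choice of the sides of the rectangle then gives any rotation about a horizontal axis, and another gives any pure translation.
Fiber controllability follows at once, even with prescribed final wheel angles (Theorem~\ref{thm:controllability}).
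The loops are in general large, and we make no claim about their efficiency.

Section~\ref{sec:phase}, which the proof does not need, shows that two such loops produce any given change of position and orientation (Proposition~\ref{prop:two}).

In Section~\ref{sec:optimal} we treat the other theorem of Ohsawa~\cite[Theorem~6.1]{Oh}, on minimum-energy motion with free final orientation.
It states that the Hamiltonian system of the problem is completely integrable, and that it reduces to a pendulum when the first integrals satisfy a certain inequality.
We obtain the same pendulum equation by adding two angles, and the inequality is no longer needed (Theorem~\ref{thm:integrability}).
The device is borrowed from the B\"acklund transformation of the sine-Gordon equation~\cite{RoSc2002}.

\section{Robot Kinematics}
\label{sec:kinematics}
\subsection{Kinematic Control System}
Let $\bx\in\R^2$ be the horizontal position of the center of the sphere and $R\in\SO(3)$ its orientation, and write $g=(R,\bx)\in\G\defeq\SO(3)\times\R^2$.
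The wheel angles $\varphi=(\varphi_1,\varphi_2)$ are called the \textit{shape}.
We regard them as real numbers, so that whole revolutions are counted; reaching a shape in $\R^2$ of course also reaches it modulo $2\pi$.

The parameters are the radii $r$ and $\rho$ of the sphere and the wheels, the half track width $w$, the depth $h$ of the wheel contacts below the center, and the moments of inertia $I_{\rm s}$ and $J$ of the shell and the unit.
All are positive, except that we also allow $J=0$.
Set
\begin{equation*}
  c\defeq\frac{\rho\,I_{\rm s}}{2w(I_{\rm s}+J)},\qquad
  k\defeq\frac{J}{I_{\rm s}},\qquad
  s\defeq\frac{\rho}{2h}(\varphi_1+\varphi_2),\qquad
  \psi\defeq c(\varphi_1-\varphi_2).
\end{equation*}
Then $(s,\psi)$ are linear coordinates on the plane of shapes, and $\psi$ is the heading of the unit.
With $\be(\psi)\defeq(\cos\psi,\sin\psi,0)$, $\be_3\defeq(0,0,1)$, and $\bn(\psi)\defeq(-\sin\psi,\cos\psi)$, the control system of~\cite[Eq.~(9)]{Oh} reads
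\begin{equation}
  \label{eq:system}
  \dot\varphi=u,\qquad
  \dot R=\hat{\bomega}R
  \quad\text{with}\quad
  \bomega=-\dot s\,\be(\psi)-k\dot\psi\,\be_3,\qquad
  \dot{\bx}=r\dot s\,\bn(\psi),
\end{equation}
where $u\in\R^2$ is the control and $\hat{\bomega}$ is the matrix of $\mathbf{y}\mapsto\bomega\times\mathbf{y}$.
The system is linear in $u$, so the final state depends on the path of $\varphi$ but not on its speed.
In particular, any polygonal path of shapes can be followed in any given time interval with a piecewise constant control.

\subsection{Turning and Rolling}
Let $Z(\gamma)$ be the rotation through the angle $\gamma$ about $\be_3$, and let $X_\theta(\ell)$ be the rotation through $\ell$ about the horizontal vector $\be(\theta)$.
Since $Z(\gamma)\be(\theta)=\be(\theta+\gamma)$, we have
\begin{equation}
  \label{eq:conjugation}
  Z(\gamma)X_\theta(\ell)Z(-\gamma)=X_{\theta+\gamma}(\ell).
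\end{equation}
We use only two moves, and for each of them \eqref{eq:system} has constant coefficients.
A \textit{turn by $\alpha$} adds $\alpha$ to $\psi$ with $s$ fixed, and a \textit{roll by $\ell$} adds $\ell$ to $s$ with $\psi$ fixed.
Their effects are
\begin{equation}
  \label{eq:moves}
  \text{turn:}\quad(R,\bx)\mapsto\bigl(Z(-k\alpha)R,\ \bx\bigr),
  \qquad
  \text{roll:}\quad(R,\bx)\mapsto\bigl(X_\psi(-\ell)R,\ \bx+r\ell\,\bn(\psi)\bigr).
\end{equation}

\section{Fiber Controllability}
\label{sec:controllability}
\subsection{A Rectangular Loop}
Start from any shape $(s,\psi)$.
For $\alpha,\beta,\ell\in\R$, let $\Gamma(\alpha,\beta,\ell)$ be the maneuver
\begin{center}
  turn by $\alpha$,\quad roll by $\ell$,\quad turn by $\beta-\alpha$,\quad roll by $-\ell$,\quad turn by $-\beta$.
\end{center}
The turns add up to zero and so do the rolls, so both wheels return to their initial angles.
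By \eqref{eq:moves}, the orientation is multiplied on the left by
\begin{equation*}
  Z(k\beta)X_{\psi+\beta}(\ell)Z(-k\beta)\cdot Z(k\alpha)X_{\psi+\alpha}(-\ell)Z(-k\alpha).
\end{equation*}
Hence, by \eqref{eq:conjugation}, the effect of $\Gamma(\alpha,\beta,\ell)$ is
\begin{align}
  R&\mapsto X_{\psi+(1+k)\beta}(\ell)\,X_{\psi+(1+k)\alpha}(-\ell)\,R,\label{eq:loop-R}\\
  \bx&\mapsto\bx+r\ell\,\bigl(\bn(\psi+\alpha)-\bn(\psi+\beta)\bigr).\label{eq:loop-x}
\end{align}

\subsection{Fiber Controllability}
These two formulas are all that we need.

\begin{theorem}
  \label{thm:controllability}
  Let $t_0<t_1$.
  For any shapes $\varphi^0,\varphi^1\in\R^2$ and any $g_0,g_1\in\G$, some piecewise constant control $u\colon[t_0,t_1]\to\R^2$ steers the system \eqref{eq:system} from $(\varphi^0,g_0)$ to $(\varphi^1,g_1)$.
  In particular, the system is fiber controllable.
\end{theorem}

\begin{proof}
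  Move the wheels along the segment from $\varphi^0$ to $\varphi^1$.
  From then on we use only the loops $\Gamma(\alpha,\beta,\ell)$, which restore the shape.

  \textit{Orientation.}
  Given $\theta$, choose $\alpha$ and $\beta$ with $\psi+(1+k)\alpha=\theta$ and $\psi+(1+k)\beta=\theta+\pi$.
  Since $X_{\theta+\pi}(\ell)=X_\theta(-\ell)$, the map \eqref{eq:loop-R} multiplies $R$ by $X_\theta(-2\ell)$, which is an arbitrary rotation about an arbitrary horizontal axis.
  Every rotation has the form $X_0(\chi_3)X_{\pi/2}(\chi_2)X_0(\chi_1)$ (Euler angles), so three loops give the sphere the desired orientation.

  \textit{Position.}
  Take $\ell=2\pi N$ with $N$ a positive integer.
  Then \eqref{eq:loop-R} leaves $R$ unchanged, while \eqref{eq:loop-x} adds to $\bx$ an arbitrary chord of the circle of radius $2\pi Nr$.
  Every vector in $\R^2$ is such a chord once $N$ is large enough, so one more loop brings the center to the desired position.
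\end{proof}

\begin{remark}
  The proof in \cite{Oh} verifies that the local connection form and its curvature span each summand of $\so(3)\oplus\R^2$, and infers that they span the sum.
  At a given shape, however, they supply only three vectors in this five-dimensional space, so that route needs a further argument to control both factors at the same time.
  Here this is done by the last loop, which translates the sphere without rotating it.
\end{remark}

\section{Geometric Phase: Two Loops Suffice}
\label{sec:phase}
The \textit{holonomy}, or \textit{geometric phase}, of a loop of shapes is the pair $(P,\mathbf{d})\in\G$ for which the loop acts as $(R,\bx)\mapsto(PR,\bx+\mathbf{d})$.
Ohsawa~\cite[Section~5.2]{Oh} computed the rotational holonomy of the rectangles with $\alpha=0$, but left aside the construction of a control for an arbitrary maneuver.
The proof above produces any holonomy with four loops.
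We now reduce this number to two.

\subsection{Translational Holonomy}
To translate by $\mathbf{d}=|\mathbf{d}|(\cos\tau,\sin\tau)$, choose a positive integer $N\ge|\mathbf{d}|/(4\pi r)$.
Because $\bn(\tau-\varepsilon)-\bn(\tau+\varepsilon)=2\sin\varepsilon\,(\cos\tau,\sin\tau)$, the loop
\begin{equation}
  \label{eq:translation}
  \Gamma(\tau-\psi-\varepsilon,\ \tau-\psi+\varepsilon,\ 2\pi N)
  \quad\text{with}\quad
  \sin\varepsilon=\frac{|\mathbf{d}|}{4\pi Nr}
\end{equation}
has holonomy $(I,\mathbf{d})$.

\subsection{Rotational Holonomy}
Let $F(\bv)$ be the half-turn about a unit vector $\bv$.
We use the classical rule that $F(\bw)F(\bv)$ is the rotation about $\bv\times\bw$ through twice the angle between $\bv$ and $\bw$; it is the identity if $\bw=\pm\bv$.

\begin{proposition}
  \label{prop:two}
  At any shape, every element of $\G$ is the holonomy of two consecutive loops of the form $\Gamma(\alpha,\beta,\ell)$.
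  One such loop does not suffice in general.
\end{proposition}

\begin{proof}
  Let $P$ be the rotation through $\chi\in[0,\pi]$ about a unit vector $\mathbf{m}$.
  For $\bv\perp\mathbf{m}$, let $\bw$ be the result of rotating $\bv$ through $\chi/2$ about $\mathbf{m}$.
  The third component of $\bw-\bv$ is a linear function of $\bv$ on the plane $\mathbf{m}^\perp$, so it vanishes at some unit vector $\bv$.
  For this choice, $\bv$ and $\bw$ make the same angle with $\be_3$; call it $\ell/2$.
  By the rule above, $F(\bv)F(\be_3)=X_{\theta_1}(\ell)$ and $F(\bw)F(\be_3)=X_{\theta_2}(\ell)$ for some $\theta_1$ and $\theta_2$, and
  \begin{equation*}
    P=F(\bw)F(\bv)=F(\bw)F(\be_3)\,\bigl(F(\bv)F(\be_3)\bigr)^{-1}=X_{\theta_2}(\ell)X_{\theta_1}(-\ell).
  \end{equation*}
  By \eqref{eq:loop-R}, a single loop therefore has rotational holonomy $P$.
  A second loop, of the form \eqref{eq:translation}, corrects the translation.
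  Finally, the holonomy of one loop depends smoothly on three parameters, so such holonomies cannot fill the five-dimensional group $\G$.
\end{proof}

\begin{example}
  Let $\psi=0$, and suppose that the sphere is to spin through $\chi$ about the vertical axis, with no net change of its position or of the wheel angles.
  Put $\beta=\chi/(4(1+k))$.
  The loop $\Gamma(-\beta,\beta,\pi)$ has holonomy $\bigl(Z(\chi),(2\pi r\sin\beta,0)\bigr)$, and the loop $\Gamma(-\varepsilon,\varepsilon,2\pi)$ with $\sin\varepsilon=-\frac12\sin\beta$ cancels the translation.
\end{example}

\section{Optimal Control between Two Center Positions}
\label{sec:optimal}
\subsection{Pontryagin Maximum Principle}
Fix $T>0$, and consider the problem
\begin{equation}
  \label{eq:OCP}
  \min_u\int_0^T\frac12\bigl(u_1^2+u_2^2\bigr)\,dt
  \quad\text{subject to \eqref{eq:system}, with $(\varphi,\bx)$ given at $t=0$ and $t=T$,}
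\end{equation}
over bounded measurable controls; the orientation $R$ is ignored.
Ohsawa~\cite[Section~6]{Oh} takes the two end shapes to be equal modulo $2\pi$.
A minimizer of his problem also solves \eqref{eq:OCP} for its own end shapes in $\R^2$.

As in \cite{Oh}, set $\phi_1\defeq\varphi_1+\varphi_2$ and $\phi_2\defeq\varphi_1-\varphi_2$, and let $(\sigma_1,\sigma_2,\bp)$ be the costate conjugate to $(\phi_1,\phi_2,\bx)$.
In terms of the controls $v_j\defeq\dot\phi_j$, the control Hamiltonian is
\begin{equation*}
  H_{\rm c}=\Bigl(\sigma_1+\frac{r\rho}{2h}\,\bp\cdot\bn(c\phi_2)\Bigr)v_1+\sigma_2v_2-\frac{\lambda}{4}\bigl(v_1^2+v_2^2\bigr).
\end{equation*}
The Pontryagin Maximum Principle (see, e.g., \cite[Chapter~12]{AgSa2004}) says the following.
Each minimizer admits $\lambda\in\{0,1\}$ and a costate, nonzero if $\lambda=0$, such that Hamilton's equations for $H_{\rm c}$ hold and $v(t)$ maximizes $H_{\rm c}$ for almost every $t$.
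Since $H_{\rm c}$ does not involve $\phi_1$ or $\bx$, the quantities $\sigma_1$ and $\bp$ are constant.
Write
\begin{equation*}
  \bp=|\bp|(\cos\delta,\sin\delta),\qquad
  a\defeq\frac{r\rho}{h}|\bp|,\qquad
  \eta\defeq c\phi_2-\delta-\frac{\pi}{2}.
\end{equation*}
The coefficient in the first term of $H_{\rm c}$ then equals $\sigma_1-\frac a2\cos\eta$.

If $\lambda=1$ (the \textit{normal} case), maximization gives
\begin{equation}
  \label{eq:v}
  v_1=2\sigma_1-a\cos\eta,\qquad v_2=2\sigma_2,
\end{equation}
and the motion follows the flow of the Hamiltonian of \cite{Oh},
\begin{equation}
  \label{eq:H}
  H\defeq\Bigl(\sigma_1+\frac{r\rho}{2h}\,\bp\cdot\bn(c\phi_2)\Bigr)^2+\sigma_2^2=\frac14\bigl(v_1^2+v_2^2\bigr).
\end{equation}

The case $\lambda=0$ gives no further minimizers.
Indeed, it forces $\sigma_1=\frac a2\cos\eta$ and $\sigma_2=0$.
As the costate is nonzero, $a\ne0$, and so $\eta$ is constant and $v_2=0$.
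Among controls with $v_2=0$ the end point depends only on $\int_0^Tv_1\,dt$, so minimality and the Cauchy--Schwarz inequality make $v_1$ constant.
This motion is also normal, with $\bp=\mathbf{0}$ and $(\sigma_1,\sigma_2)=(v_1/2,0)$.

\subsection{Integrability and Exact Solution}
Along the flow of $H$ we have $\dot\sigma_2=-\frac{ca}{2}v_1\sin\eta$ and $\dot\eta=cv_2$.
With \eqref{eq:v}, this gives
\begin{equation*}
  \frac{d}{dt}(v_1+iv_2)=-i\,ca\sin\eta\,(v_1+iv_2).
\end{equation*}
We may therefore write $v_1+iv_2=2\sqrt H\,e^{i\theta}$, where
\begin{equation}
  \label{eq:two-angles}
  \dot\theta=-\mu\sin\eta,\qquad
  \dot\eta=\nu\sin\theta,\qquad\text{with}\quad
  \mu\defeq ca,\quad\nu\defeq2c\sqrt H.
\end{equation}
If $H=0$, any value of $\theta(0)$ will do.

\begin{theorem}
  \label{thm:integrability}
  The Hamiltonian \eqref{eq:H} is completely integrable.
  Along each of its trajectories, both angles $\vartheta_\pm\defeq\theta\pm\eta$ satisfy the pendulum equations
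  \begin{equation}
    \label{eq:pendulum}
    \ddot\vartheta=-A\sin\vartheta,\qquad\dot\vartheta^2=2(E+A\cos\vartheta),
  \end{equation}
  where $A\defeq2c^2a\sqrt H$ and $E\defeq\frac{c^2}{2}\bigl(a^2+4(H-\sigma_1^2)\bigr)$.
  The curve $(\varphi(t),\bx(t))$ is obtained by quadrature from one of these two solutions.
  In particular, this holds for every minimizer of \eqref{eq:OCP}.
\end{theorem}

\begin{proof}
  The four functions $H,\sigma_1,p_1,p_2$ are in involution because $H$ does not involve $\phi_1$ or $\bx$.
  They are independent on the dense open set $\{\sigma_2\ne0\}$, where $\partial H/\partial\sigma_2\ne0$.

  Differentiating \eqref{eq:two-angles} gives $\ddot\theta=-\mu\nu\sin\theta\cos\eta$ and $\ddot\eta=-\mu\nu\cos\theta\sin\eta$.
  The sum and the difference of these equations are $\ddot\vartheta_\pm=-\mu\nu\sin\vartheta_\pm$, and $\mu\nu=A$.
  Next, \eqref{eq:v} says that $2c\sigma_1=\nu\cos\theta+\mu\cos\eta$.
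  Together with \eqref{eq:two-angles}, this yields
  \begin{equation}
    \label{eq:identity}
    2c\sigma_1\pm i\dot\vartheta_\pm=\nu e^{i\theta}+\mu e^{\mp i\eta}=e^{i\theta}\bigl(\nu+\mu e^{-i\vartheta_\pm}\bigr).
  \end{equation}
  Taking squared moduli gives the second equation in \eqref{eq:pendulum}.

  If $\nu+\mu e^{-i\vartheta_+}$ never vanishes, then \eqref{eq:identity} expresses $e^{i\theta}$ in terms of $\vartheta_+$ and $\dot\vartheta_+$, and $\eta=\vartheta_+-\theta$.
  If it vanishes at some time, then $\mu\sin\vartheta_+=0$ at that time, and $\dot\vartheta_+=0$ by \eqref{eq:identity}.
  The pendulum $\vartheta_+$ is then at an equilibrium and stays constant, so $\theta=(\vartheta_++\vartheta_-)/2$ and $\eta=(\vartheta_+-\vartheta_-)/2$ are determined by $\vartheta_-$.
  In either case, $\phi_2=(\eta+\delta+\pi/2)/c$, and $\phi_1$ and $\bx$ are found by integrating
  \begin{equation*}
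    \dot\phi_1=2\sqrt H\cos\theta,\qquad
    \dot{\bx}=\frac{r\rho}{h}\sqrt H\cos\theta\;\bn(c\phi_2).\qedhere
  \end{equation*}
\end{proof}

\begin{remark}
  The constants $A$ and $E$ are those of \cite[Theorem~6.1]{Oh}.
  There the pendulum angle is introduced by a half-angle substitution, which requires $a-2(\sqrt H-\sigma_1)>0$; the angles $\theta\pm\eta$ need no such condition.
  Written in terms of $\vartheta_\pm$, the system \eqref{eq:two-angles} is the traveling-wave form of the classical B\"acklund transformation between two solutions of the sine-Gordon equation~\cite{RoSc2002}.
  Like the result of \cite{Oh}, Theorem~\ref{thm:integrability} describes the extremals but does not decide which of them are minimizing.
\end{remark}

\end{document}
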